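# Collapse of the Unregularized Online EM Scheme: A Sharp Step Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online expectation-maximization (EM) is a standard method for fitting a mixture to a data stream. Its convergence theory relies on penalizing the M-step, truncating the iterates, or assuming that they avoid the boundary of the parameter set. We ask whether such precautions are needed for Gaussian mixtures with unknown covariances. The usual cause of degeneracy is absent, since each observation is used once and the objective is bounded below. We show that the noise of the scheme creates degeneracy by itself, and that the critical step size is $(\log n)^{1/4}/n$ in every dimension. At or above it, with positive probability, all components but one shrink to points and the fit converges to a single Gaussian. This happens even in a well-specified model started at the true parameter. For steps $(\log n)^{\beta}/n$ with $\beta<1/4$, a two-component fit almost surely does not collapse. The same holds with more components as long as the rest of the fit stays Lipschitz.

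**Keywords:** stochastic approximation, online expectation-maximization, Gaussian mixtures, regularization, degeneracy

## 1 Introduction

Online EM (Cappé and Moulines, 2009) is a stochastic approximation (SA) scheme for the sufficient statistics of a latent variable model. Given i.i.d. observations $Y_1,Y_2,\dots$ with density $\pi$, it runs

$$\hat s_{n+1}=\hat s_n+\gamma_{n+1}\big(\bar s(Y_{n+1};\bar\theta(\hat s_n))-\hat s_n\big),\tag{1}$$

where $\bar s$ is the E-step, $\bar\theta$ is the M-step and $\gamma_n$ is the step size. Its Lyapunov function is the Kullback–Leibler (KL) divergence between $\pi$ and the fitted density.

Cappé and Moulines prove convergence under the hypothesis that $\hat s_n$ almost surely stays away from the boundary of its domain. Karimi, Miasojedow, Moulines and Wai (2019) add a penalty to the M-step. For the resulting *regularized* online EM (ro-EM), applied to a unit-variance Gaussian mixture with bounded data, they obtain the rate $O(\log n/\sqrt n)$ with no stability hypothesis. They motivate the penalty by constraints and numerical stability.

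This raises a question: in exact arithmetic, can the penalty be dropped? The case to examine is the Gaussian mixture with unknown covariances. Batch EM can degenerate there, because a component can lock onto a data point and send the likelihood to infinity. The online scheme never sees that point again, and the KL divergence is nonnegative. One would therefore expect it to be safe.

The answer depends on the step size. Our contributions are as follows.

1. If $\gamma_n\gtrsim(\log n)^{1/4}/n$, all components but one collapse with positive probability, from every initialization with distinct components. This covers all steps $n^{-\alpha}$ with $0<\alpha<1$. Hence the stability hypothesis of Cappé and Moulines is false for Gaussian mixtures at these steps.
2. The exponent $1/4$ is exact. Below it, collapse has probability zero, in particular for $\gamma_n\sim c/n$ with any $c>0$. With three or more components, this half assumes that the rest of the fit develops no spikes.

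Both results come from one identity: against a flat background, the determinant of the covariance of a light component is a martingale, whatever the step size.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the order on symmetric matrices. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. The $\sigma$-field $\mathcal F_n$ is generated by $Y_1,\dots,Y_n$. We set $\Gamma_n=-\sum_{k\le n}\log(1-\gamma_k)$.

## 2 The Unregularized Scheme and Its Collapse

We fit $M\ge2$ components in $\mathbb R^d$. The fit at time $n$ is $g_n=\sum_m\omega_{m,n}\varphi_{m,n}$, where $\varphi_{m,n}$ is the density of $\mathcal N(\mu_{m,n},\Sigma_{m,n})$. Without a penalty, (1) says that $\omega_{m,n},\mu_{m,n},\Sigma_{m,n}$ are the mass, mean and covariance of the measure $\nu_{m,n}$ defined by $\nu_{m,0}=\omega_{m,0}\mathcal N(\mu_{m,0},\Sigma_{m,0})$ and

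$$\nu_{m,n+1}=(1-\gamma_{n+1})\nu_{m,n}+\gamma_{n+1}\frac{\omega_{m,n}\varphi_{m,n}(Y_{n+1})}{g_n(Y_{n+1})}\,\delta_{Y_{n+1}}.\tag{2}$$

The sum $\nu_n=\sum_m\nu_{m,n}$ is a weighted empirical measure. We work under three assumptions.

**A1.** The density $\pi$ is positive and Lipschitz (hence bounded), and it has moments of all orders.

**A2.** The steps are deterministic, lie in $(0,1)$, and satisfy $c/n\le\gamma_n\le Cn^{-\alpha}$ for some $\alpha>0$.

**A3.** The initial weights are positive, the initial covariances are positive definite, and the pairs $(\mu_{m,0},\Sigma_{m,0})$ are distinct.

Every finite Gaussian mixture satisfies A1. We say that component $m$ **collapses** if $\mu_{m,n}$ converges and $\|\Sigma_{m,n}\|=O(n^{-\delta})$ for some $\delta>0$. Let $\varphi_\pi$ be the Gaussian density with the mean and covariance of $\pi$.

**Case 1. Steps at or above the threshold.**

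> **Theorem 1.** Let A1–A3 hold, and suppose $\liminf_n n\gamma_n/(\log n)^{1/4}>0$. Let $U\subset\mathbb R^d$ be any open ball. For a suitable labelling of the components, the following hold together with positive probability.
>
> - Every component $m\ge2$ collapses onto a point of $U$, with $\det\Sigma_{m,n}=O(n^{-2}\log n)$ and $\omega_{m,n}=O(e^{-\Gamma_n/2})$.
> - The functions $\omega_{m,n}\varphi_{m,n}$ are Lipschitz uniformly in $m$ and $n$, and $g_n\to\varphi_\pi$ uniformly.

**Case 2. Steps below the threshold.**

> **Theorem 2.** Let A1–A3 hold, and suppose $\gamma_n=O((\log n)^\beta/n)$ for some $\beta<1/4$. For each $m$, the event on which all of the following hold has probability zero:
>
> - $\mu_{m,n}$ is bounded;
> - $\|\Sigma_{m,n}\|\le(\log n)^{-4}$ for all large $n$;
> - the functions $g_n-\omega_{m,n}\varphi_{m,n}$ are Lipschitz uniformly in $n$.
>
> If $M=2$, the third condition can be omitted.

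In particular, for $M=2$ and $\gamma_n\asymp(\log n)^\beta/n$ with $\beta\ge0$, **collapse has positive probability if and only if $\beta\ge1/4$.** For $M\ge3$, the same equivalence holds for collapse against a uniformly Lipschitz background.

Here is a heuristic for the exponent. A component of volume $s=(\det\Sigma)^{1/2}$ is hit by an observation about once in $1/s$ steps, so a collapse proceeds at the scale $s\approx1/n$. The component is safe once $s$ exceeds $\sum_{k>n}\gamma_k^2\approx n\gamma_n^2$, because too little noise then remains. Since $s^2$ is a martingale, it climbs from the first scale to the second with probability about $(n\gamma_n)^{-4}$. There is roughly one attempt per unit of $\log n$. The series $\sum_n n^{-1}(n\gamma_n)^{-4}$ changes behaviour at $\beta=1/4$. The critical case is decided by factors of $\log\log n$, which the proof tracks.

**Related Studies.** Degeneracy of batch EM is analyzed by Biernacki and Chrétien (2003) and Ingrassia and Rocci (2011). It relies on revisiting the same data.

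The closest SA result known to us concerns the two-armed bandit algorithm (Lamberton, Pagès and Tarrès, 2004). That algorithm can fall into a noiseless boundary trap for steps $n^{-\alpha}$ with $\alpha<1$, while for steps $c/n$ the answer depends on $c$. The idea that large steps make such traps attainable is taken from that literature. There the trap is entered by never playing an arm again. Here the component is hit infinitely often, and the hits drive the collapse.

Our drift arguments follow the Lyapunov function method for near-critical processes (Menshikov, Popov and Wade, 2016).

### 2.1 Collapse Analysis

The lemmas of this section are proved in Appendix A. Consider one component and one step, drop the indices, and mark updated quantities with a prime. Put

$$z=\Sigma^{-1/2}(Y-\mu),\qquad t=\frac{\gamma\varphi(Y)}{(1-\gamma)g(Y)},\qquad a=\frac t{1+t},\qquad \ell=\log(1+t).$$

Note that $a\le\ell\le t$ and $1-a=e^{-\ell}$. From (2),

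$$\omega'=(1-\gamma)e^{\ell}\omega,\qquad \mu'=\mu+a(Y-\mu),\qquad \Sigma'=(1-a)\big(\Sigma+a(Y-\mu)(Y-\mu)^\top\big).\tag{3}$$

Let $s=(\det\Sigma)^{1/2}$ and $\sigma=\|\Sigma\|^{1/2}$. For a unit vector $v$, define

$$R=(1-a)^d(1+a|z|^2),\qquad R_v=(1-a)(1+a\langle z,v\rangle^2).$$

Then $s'^2=Rs^2$. Also $\Sigma'_{ii}=R_v\Sigma_{ii}$ when $v$ is the direction of the $i$th column of $\Sigma^{1/2}$.

**Lemma 1.** *Assume A2. Let $\xi_k$ be i.i.d. and centred, with moments of all orders, and put $E_{N,n}=\sum_{N<k\le n}\gamma_ke^{\Gamma_k-\Gamma_n}\xi_k$. For each $N$, $E_{N,n}\to0$ almost surely. Moreover, $\sup_n|E_{N,n}|\to0$ in probability as $N\to\infty$. In particular, under A1, almost surely $\nu_n\to\pi$ weakly and its first two moments converge.*

Call a function $b$ **$K$-regular** if it is $K$-Lipschitz and $K^{-1}e^{-K|y|^2}\le b(y)\le K$ for all $y$.

**Lemma 2.** *Assume A1. There is $p\in(0,1/(10d)]$, depending only on $d$, with the following property. Fix $K$ and $\rho\in(0,1]$. Suppose that $g=b+w\varphi$, where $w\ge0$ and $b$ is $K$-regular. Suppose also that $|\mu|\le K$, $\gamma\le1/2$ and $\sigma\le\sigma_0(K)$. Put $x=\gamma/s$. Then, for $Y\sim\pi$ and $C=C(K,\rho,\pi)$:*

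*(a) $t\le Cxe^{-|z|^2/4}$, $\ |R-1|\le C\ell(1+|z|^2)^2$, and $\mathbb E[\ell(1+|z|)]\le Csx^\rho$.*

*(b) $\mathbb ER\ge1-C\sigma sx^\rho$.*

*(c) If $w=0$, then $\mathbb ER$ and $\mathbb E[R_v^{1/2}R^{-p}]$ are both at most $1+C\sigma sx^\rho$.*

Parts (b) and (c) give the martingale property of the determinant. The second bound in (c) makes a component of small volume small in every direction.

**Lemma 3.** *Under the assumptions of Theorem 1, fix $y^\circ\in\mathbb R^d$. There are a labelling, a constant $K_0$ and arbitrarily large $N$ for which the following event $\mathcal E_N$ has positive probability. The mean of $\nu_N$ has norm less than $K_0$, its covariance lies strictly between $K_0^{-1}I$ and $K_0I$, and for all $m\ge2$,*

$$|\mu_{m,N}-y^\circ|<1/N,\qquad N^{-5}I\prec\Sigma_{m,N}\prec N^{-3}I,\qquad \omega_{m,N}<e^{-3\Gamma_N/4}.$$

**Proof of Theorem 1.** Let $U$ have centre $y^\circ$ and radius $r_0$. Note that $\Gamma_n\ge c(\log n)^{5/4}$. We condition on $\mathcal F_N$, on the event $\mathcal E_N$. All estimates below are uniform on that event, and $N$ is large.

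Call $\{n:2^j\le\log n<2^{j+1}\}$ *epoch $j$*. In this epoch put $J=2^{j/4}$ and $B=\kappa J^2$, where $\kappa\le1$ is chosen below. Thus $n\gamma_{n+1}\ge cJ$. For a component $m\ge2$, write $q_n=ns_n$, and let $\ell_k$ be the value of $\ell$ in the step that uses $Y_k$.

Let $T$ be the first $n\ge N$ at which one of the following fails for some $m\ge2$:

1. The mean of $\nu_n$ has norm at most $K_1$, and its covariance lies between $K_1^{-1}I$ and $K_1I$.
2. $\sum_{N<k\le n}|\mu_k-\mu_{k-1}|\le r_0/2$.
3. $(\Sigma_n)_{ii}\le s_n^{4p}$ for every $i$.
4. $L_n:=\sum_{N<k\le n}\ell_k\le\Gamma_n/(4d+12)$.
5. $q_n\le B$.

Here $K_1$ is a large constant depending on $K_0$ and $\pi$. All five conditions hold at time $N$. We show that $\mathbb P(T<\infty)\to0$ as $N\to\infty$.

*The background is regular.* Let $N\le n<T$. By (3), $\omega_n\le e^{-3\Gamma_n/4+L_n}$ and $\Sigma_n\succeq N^{-5}e^{-L_n}I$. Therefore

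$$\omega_n\big(1+\sup\varphi_n+\sup|\nabla\varphi_n|\big)\le CN^{5(d+1)/2}e^{-3\Gamma_n/4+(d+3)L_n/2}\le e^{-\Gamma_n/2}.\tag{4}$$

The components $m\ge2$ have bounded means and covariances. So the moments of component 1 are within $o(1)$ of those of $\nu_n$. Hence $g_n$ is $K$-regular, with $K$ independent of $N$ and $\kappa$, and Lemma 2 applies with $w=0$. Conditions 3 and 5 give $\sigma\le\sqrt d\,s^{2p}$ and $s\le\sqrt{\log n}/n$. With $\rho=p$, the error term of Lemma 2 satisfies

$$\sigma sx^p\le Cs^{1+p}\le Cn^{-1-p/2}.\tag{5}$$

*Conditions 1–3.* The first two moments of $\nu_n$ are a convex combination of those of $\nu_N$ and $\pi$, plus an error controlled by Lemma 1. So condition 1 fails with probability $o(1)$.

Since $|\mu'-\mu|\le\sigma\ell|z|$, Lemma 2(a), (5) and Markov's inequality give the same for condition 2.

By Lemma 2(c) and (5), the process $(\Sigma_n)_{ii}^{1/2}s_n^{-2p}$, stopped at $T$, is a supermartingale after division by a bounded deterministic product. It starts below $1/N$. So condition 3 fails at $T$ with probability $O(1/N)$.

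*Drift of the volume.* Let $n<T$ lie in epoch $j$, and write $q=q_n$. Since $g\le K$, we have $t\ge cxe^{-|z|^2/2}$, where $x\ge cJ/q$. We use this on two ellipsoids.

- On $\{|z|^2\le1/2\}$, we have $R\le1-a/2$ and $a\ge c\min(1,J/q)$.
- If $q\le\sqrt J$, then on $\{|z|^2\le\frac12\log J\}$ we have $t\ge cJ^{1/4}$, so $R\le(1+|z|^2)/t\le J^{-1/5}$.

Both ellipsoids lie in a fixed compact set, on which $\pi\ge c$. Consequently

$$n\,\mathbb E(1-R)_+^2\ge c\min(q,J^2/q),\qquad n\,\mathbb P(R\le J^{-1/5})\ge c\sqrt j\,q\quad\text{if }q\le\sqrt J.\tag{6}$$

Write $\mathcal Lf=n\big(\mathbb E[f(q_{n+1})\mid\mathcal F_n]-f(q_n)\big)$. We have $q_{n+1}=(1+1/n)qR^{1/2}$, and $|\mathbb ER-1|=o(1/n)$ by (5).

For $0<\theta<1$, the concavity gap $1+\theta(R-1)-R^\theta$ is nonnegative. For $\theta=1/2$ it is at least $(1-R)_+^2/8$. For $\theta\in\{1/2,1/j\}$ it exceeds a positive constant when $R\le J^{-1/5}$, because $J^{-1/(5j)}=2^{-1/20}$. Thus (6) gives

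$$\mathcal Lq\le2q-cq\min(q,J^2/q),\qquad \mathcal Lq\le2q-c\sqrt j\,q^2\,\mathbb 1_{q\le\sqrt J},\tag{7}$$

$$\mathcal Lq^{2/j}\le q^{2/j}\big(3/j-c\sqrt j\,q\,\mathbb 1_{q\le\sqrt J}\big).\tag{8}$$

Next let $\psi(q)=q^2/(1+(q/B)^{1/4})$. As a function of $D=q^2$, it vanishes at zero and is increasing and concave. Its second derivative is at most $-D^{-7/8}B^{-1/4}/64$ on $(0,B^2]$. Its concavity gap between $D$ and $DR$ is therefore at least $cq^2(q/B)^{1/4}(1-R)_+^2$. Concavity also gives $\psi((1+1/n)q)\le(1+1/n)^2\psi(q)$. Hence

$$\mathcal L\psi\le3q^2-cq^2(q/B)^{1/4}\min(q,J^2/q).\tag{9}$$

Fix one constant $c$ valid in (7)–(9). It does not depend on $\kappa$. Choose $\kappa$ so that $c\kappa^{-1/4}\ge4$. Since $J^2/q\ge1/\kappa$, the first bound in (7) gives $\mathcal Lq\le-q+3/\kappa$. By induction,

$$\mathbb E[q_n;\,n<T]\le3/\kappa.\tag{10}$$

*Condition 4.* Lemma 2(a) with $\rho=1/2$, together with (10), gives $\mathbb E[\ell_k;\,k\le T]\le C\sqrt{\gamma_k/k}$. By Cauchy–Schwarz,

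$$\mathbb E\sum_{N<k\le T}\frac{\ell_k}{\Gamma_k}\le C\Big(\sum_{k>N}\frac{\gamma_k}{\Gamma_k^{1.1}}\Big)^{1/2}\Big(\sum_{k>N}\frac1{k\,\Gamma_k^{0.9}}\Big)^{1/2}\longrightarrow0 .$$

Since $L_n\le\Gamma_n\sum_{N<k\le n}\ell_k/\Gamma_k$, condition 4 fails at $T$ with probability $o(1)$.

*Condition 5.* Put $A=8/c$. In epoch $j$, use the function

$$f(q)=\psi(q)+\frac{Aq}{\sqrt j}+\frac{A^2q^{2/j}}{j}.$$

We claim that $\mathcal Lf\le C/j^2$ before $T$. Note that $q^{2/j}\le2$ for $q\le B$.

If $\sqrt J<q\le B$, then $(q/B)^{1/4}\min(q,J^2/q)\ge\kappa^{-1/4}$, as one checks separately for $q\le J$ and $q\ge J$. So

$$\mathcal Lf\le-q^2+2Aq+6A^2/j^2\le6A^2/j^2 .$$

If $q\le\sqrt J$, then

$$\mathcal Lf\le-5q^2+\frac{Aq}{\sqrt j}\big(2-8q^{2/j}\big)+\frac{6A^2}{j^2}.$$

The middle term is nonpositive for $q\ge2^{-j}$, and it is at most $2A2^{-j}$ otherwise. This proves the claim.

At the first time $n\ge N$ of epoch $j$, (10) gives $\mathbb E[f(q_n);\,n<T]\le CB$. The sum of $1/n$ over the epoch is at most $2^{j+1}$. If $T-1$ lies in the epoch and condition 5 fails at $T$, then $f(q_T)\ge B^2/2$. By optional stopping, this event has probability at most

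$$CB^{-2}\big(B+2^j/j^2\big)\le C\big(2^{-j/2}+j^{-2}\big).$$

The sum over the epochs meeting $[N,\infty)$ tends to zero.

Thus $\mathcal E_N\cap\{T=\infty\}$ has positive probability for a large $N$ given by Lemma 3. On this event, conditions 2, 3 and 5 give collapse onto points of $U$, with $\|\Sigma_n\|=O(n^{-3p})$ and $s_n^2\le n^{-2}\log n$. The remaining assertions follow from (4) and Lemma 1. ∎

**Proof of Theorem 2.** We may assume $\beta\ge0$. Fix $\beta'\in(\beta,1/4)$. Drop the index $m$, and put $b_n=g_n-\omega_n\varphi_n$.

*The background is regular.* Work on the event where Lemma 1 holds for $\nu_n$, $\mu_n$ is bounded and $\Sigma_n\to0$. Then $\omega_n\to0$. Otherwise $\nu_{m,n}\le\nu_n$ would converge along a subsequence to a nonzero point mass, and $\pi$ would have an atom. If $M=2$, the other component therefore converges to $\varphi_\pi$, and the third condition of the theorem holds automatically.

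For any $M$, the third condition and $\int b_n\le1$ make $b_n$ uniformly bounded. For large $n$, some component of $b_n$ has weight at least $1/M$. Its mean and covariance are bounded by Lemma 1. Its determinant is bounded below because $b_n$ is bounded. Hence $b_n$ is $K$-regular for some $K$ and all large $n$.

Now fix $K$ and a large $N$. Let $T$ be the first $n\ge N$ at which $|\mu_n|>K$, or $\sigma_n>(\log n)^{-2}$, or $b_n$ is not $K$-regular. By a countable union, it suffices to prove $\mathbb P(T=\infty)=0$.

For $n<T$, Lemma 2(b) with $w=\omega_n$ and $\rho=1$ gives

$$\mathbb E[R\mid\mathcal F_n]\ge1-\zeta_n,\qquad \zeta_n=\frac C{n(\log n)^{7/4}}.\tag{11}$$

If also $s_n\ge\gamma_{n+1}$, then Lemma 2(a) gives $R\ge c$ and $\mathbb E(R-1)^2\le C\gamma_{n+1}^2/s_n$. Using $1/R=1-(R-1)+(R-1)^2/R$, we obtain

$$\mathbb E[1/R\mid\mathcal F_n]\le1+\zeta_n+C\gamma_{n+1}^2/s_n.\tag{12}$$

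*The volume must eventually be small.* Put $u_n=(\log n)^{2\beta'}/n$. Both $\sum_{k>n}\gamma_k^2$ and $\sup_{k>n}\gamma_k$ are $o(u_n)$.

Suppose that $n<T$ and $s_n\ge u_n$. Stop the process $(s_k^{-2})_{k\ge n}$ at $T$ or when $s_k<s_n/2$. By (12), it is a supermartingale up to a total factor $1+o(1)$. So $s_k$ falls below $s_n/2$ before $T$ with conditional probability at most $1/4+o(1)$.

Since $s_k\to0$ on $\{T=\infty\}$, we get $\mathbb P(T=\infty\mid\mathcal F_n)\le1/2$ on $\{s_n\ge u_n\}$ for large $n$. By Lévy's zero–one law, almost surely on $\{T=\infty\}$ we have $s_n<u_n$ eventually. After another countable union over $N$, we may therefore also stop $T$ when $s_n\ge u_n$.

*The volume must be much smaller on average.* Let $S_n=s_n^2/u_n^2$. For $n<T$, Lemma 2(a) gives $R\le1+t|z|^2\le1+C\gamma_{n+1}/s_n$. Hence $S_{n+1}\le C$. By (11),

$$\mathbb E[S_{n+1}\mid\mathcal F_n]\ge(1-\zeta_n)(u_n/u_{n+1})^2S_n\ge(1+1/n)S_n.$$

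On $\{T>N\}$ the stopped process is bounded, so summing its drift gives

$$\mathbb E\sum_{N\le n<T}S_n/n<\infty.\tag{13}$$

*Such a small component is hit too rarely to shrink.* Take $\rho=(1-4\beta')/2$ and $q_n=ns_n$. By Lemma 2(a), for $n<T$,

$$\mathbb E[\ell_{n+1}\mid\mathcal F_n]\le\frac Cn\,q_n^{1-\rho}(\log n)^{\rho\beta}\le\frac Cn\Big((\log n)^{-\rho/4}+q_n^2(\log n)^{2\rho}\Big).$$

The second inequality follows by comparing $q_n$ with $(\log n)^{-\rho}$. Since $q_n^2(\log n)^{2\rho-1}=S_n$, (13) shows that $\sum_{N\le n<T}\ell_{n+1}/\log n<\infty$ almost surely.

On $\{T=\infty\}$, Kronecker's lemma then gives $\sum_{k\le n}\ell_k=o(\log n)$. As $R\ge e^{-d\ell}$, it follows that $s_n\ge n^{-o(1)}$. This contradicts $s_n<u_n$. ∎

## 3 Applications

### 3.1 Well-Specified Mixtures

Suppose that the model is correct and the scheme starts at the true parameter. The mean field vanishes there, so the noiseless recursion never moves.

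> **Corollary 1.** Let $\pi$ be a mixture of $M\ge2$ distinct Gaussians with positive weights. Let $\gamma_n=\gamma_1n^{-\alpha}$ with $\alpha,\gamma_1\in(0,1)$. Start from any point satisfying A3, for instance the true parameter. Then, with positive probability, $\min_m\omega_{m,n}\to0$, $\min_m\det\Sigma_{m,n}\to0$, and
> $$\liminf_n\mathrm{KL}(\pi\,\|\,g_n)\ge\mathrm{KL}(\pi\,\|\,\varphi_\pi)>0 .$$

This follows from Theorem 1, Scheffé's lemma and the lower semicontinuity of KL. The last inequality holds because $\pi$ is not Gaussian.

### 3.2 Regularized Online EM

The penalty of Karimi et al. (2019) extends naturally to unknown covariances as

$$\mathrm{Pen}(\theta)=\epsilon\sum_m\Big\{\tfrac12\big(\log\det\Sigma_m+\operatorname{tr}\Sigma_m^{-1}+\mu_m^\top\Sigma_m^{-1}\mu_m\big)-\log\omega_m\Big\}.$$

The penalized M-step returns the mean and covariance of $\nu_{m,n}+\epsilon\mathcal N(0,I)$. Hence $\Sigma_{m,n}\succeq\frac\epsilon{1+\epsilon}I$, and no component collapses for any $\epsilon>0$.

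At the steps $\gamma_n\propto n^{-1/2}$ used for ro-EM, Theorem 1 shows that this conclusion fails for $\epsilon=0$. Placing the pseudo-observations in the initial statistics does not restore it, since Theorem 1 allows any initialization satisfying A3.

**Related Studies.** Ciuperca, Ridolfi and Idier (2003) use conjugate penalties to bound the batch likelihood. For mini-batch EM on mixtures, Nguyen, Forbes and McLachlan (2020) enforce stability by truncation. Later non-asymptotic analyses of stochastic EM, such as Fort, Gach and Moulines (2021), assume global smoothness. Kunstner, Kumar and Schmidt (2021) avoid that assumption for batch EM. We know of no earlier result showing that the online scheme degenerates on fresh data from a smooth density.

## 4 Conclusion

For Gaussian mixtures with unknown covariances, the regularizer of ro-EM prevents a failure that occurs in exact arithmetic and under a correct model. The failure is caused by the noise of the scheme, and it appears at the step size $(\log n)^{1/4}/n$ in every dimension.

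The results have three limits. The probability in Theorem 1 is not quantified and may be very small from a good initialization. Theorem 2 does not exclude very slow shrinkage, escape of a mean to infinity, or flattening onto a subspace. For $M\ge3$, it also leaves open a joint collapse of several components that remain visible as spikes in $g_n$.

## Appendix A. Analysis of the Unregularized Scheme

### A.1 Proof of Lemma 1

The weights $\lambda_{k,n}=\gamma_ke^{\Gamma_k-\Gamma_n}$ sum to at most one. By A2, they are at most $Cn^{-\alpha/2}$ for $k\ge\sqrt n$, and at most $Cn^{-c/2}$ for $k<\sqrt n$. So $\sum_k\lambda_{k,n}^2\le Cn^{-\alpha'}$ for some $\alpha'>0$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb E|E_{N,n}|^{2r}\le C_rn^{-\alpha'r}$, uniformly in $N$. Take $r>1/\alpha'$ and sum over $n>N$ to obtain both limits. For the last assertion, apply this to the monomials of degree at most two and to a countable convergence-determining class of bounded functions. ∎

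### A.2 Proof of Lemma 2

*Freezing the background.* Write $y=\mu+\Sigma^{1/2}z$, so that $dy=s\,dz$ and $|y-\mu|\le\sigma|z|$. Use the Lipschitz bound on $b$ when $|y-\mu|\le1$, and its two-sided bound otherwise. This gives

$$|\log b(y)-\log b(\mu)|\le C(|y-\mu|+|y-\mu|^2)\le C\sigma(1+|z|^2).$$

Let $t^\circ$ be the value of $t$ when $b(y)$ is replaced by $b(\mu)$. Then

$$t^\circ=\frac{\hat xe^{-|z|^2/2}}{1+\hat we^{-|z|^2/2}},\qquad \hat x\asymp x,\qquad \hat w=\frac{w\varphi(\mu)}{b(\mu)},\qquad |\log t-\log t^\circ|\le C\sigma(1+|z|^2).$$

Choose $\sigma_0\le1$ with $C\sigma_0\le1/4$. Then both $t$ and $t^\circ$ are at most $Cxe^{-|z|^2/4}$. Since $\log(1+t)\le t^\rho/\rho$, we have

$$a\le\ell\le Cx^\rho e^{-\rho|z|^2/4}\tag{14}$$

at $t$, at $t^\circ$, and at all values in between.

Let $F$ be $R$ or $R_v^{1/2}R^{-p}$, viewed as a function of $(t,z)$. Then $F\le1+|z|^2$ and $|\partial\log F/\partial\log t|\le Ca(1+|z|^2)$. Hence

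$$|\partial F/\partial\log t|\le Ca(1+|z|^2)^2,\qquad |F-1|\le C\ell(1+|z|^2)^2.$$

The second bound follows from the first by integrating from $t=0$. Together with (14), this proves (a). Replacing $t$ by $t^\circ$, and then $\pi(y)$ by $\pi(\mu)$, gives

$$\Big|\mathbb EF-1-s\,\pi(\mu)\int\big(F(t^\circ,z)-1\big)\,dz\Big|\le C\sigma sx^\rho.\tag{15}$$

It remains to find the sign of the integral. From now on, $a$, $R$ and $R_v$ are evaluated at $t^\circ$.

*The martingale identity.* We have $\nabla_za=-\chi a(1-a)z$, where $\chi=(1+\hat we^{-|z|^2/2})^{-1}\le1$. Therefore

$$\operatorname{div}\big[(1-(1-a)^d)\,z\big]=d\,\big[1-(1-a)^d(1+\chi a|z|^2)\big].$$

The vector field has Gaussian decay, so its divergence integrates to zero. Thus

$$\int(R-1)\,dz=\int(1-\chi)(1-a)^da|z|^2\,dz\ge0,$$

with equality when $w=0$. By (15), this proves (b) and the first bound in (c).

*The directional bound.* Let $w=0$, so that $\chi=1$. The derivative of $a\langle z,v\rangle$ in the direction $v$ is $1-R_v$. Hence $\int(R_v-1)\,dz=0$ as well. We must choose $p$ so that $F=R_v^{1/2}R^{-p}$ satisfies $\int(F-1)\,dz\le0$ for all $\hat x>0$.

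First let $\hat x=e^\Lambda$ be large, and put $u=|z|^2/2$, so that $t^\circ=e^{\Lambda-u}$. For $p\le1/(10d)$ we have $F\le(1-a)^{1/4}(1+2au)^{1/2}$. It follows that

$$F-1\le-\mathbb 1_{u\le\Lambda}+e^{-|u-\Lambda|/4}(1+2u)^{1/2}.$$

In polar coordinates, $dz$ is proportional to $u^{d/2-1}du$. So the integral is at most $-c\Lambda^{d/2}+C\Lambda^{(d-1)/2}$. This is negative for $\hat x\ge X_0$, where $X_0$ depends only on $d$.

Now let $\hat x\le X_0$. Then $R$ and $R_v$ lie in a fixed compact subset of $(0,\infty)$, and $|R-1|+|R_v-1|\le C\hat xe^{-|z|^2/4}$. Hence

$$F=R_v^{1/2}-p(R-1)+O\big(p\hat x^2e^{-|z|^2/2}\big).$$

On $\{|z|^2\le1/2\}$ we have $R_v\le1-a/2$ and $a\ge c\hat x$. Therefore

$$\int(R_v^{1/2}-1)\,dz=-\frac12\int(R_v^{1/2}-1)^2\,dz\le-c\hat x^2.$$

Thus $\int(F-1)\,dz\le(Cp-c)\hat x^2$, which is nonpositive for a small $p=p(d)$. ∎

### A.3 Proof of Lemma 3

The state at time $N$ is a continuous function of $(Y_1,\dots,Y_N)$. The event $\mathcal E_N$ is defined by strict inequalities, and $\pi>0$. It therefore suffices to exhibit one data sequence that realizes $\mathcal E_N$. We use the fact that the *scatter* of a finite measure, its mass times its covariance, is increasing in the measure.

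*Step 1: starve all components but one.* By A3, each $\log\varphi_{i,0}-\log\varphi_{j,0}$ with $i\ne j$ is a nonconstant polynomial. For a generic unit vector $v$, all their restrictions to the line $\mathbb Rv$ are nonconstant. We can then label the components so that $\varphi_{m,0}(rv)/\varphi_{1,0}(rv)\le Ce^{-cr}$ for $m\ge2$ and $r\ge0$.

Take $Y_1=\dots=Y_n=y^*:=rv$, with $r$ large. In the first step, $t_m\le Ce^{-cr}$ for $m\ge2$, and $t_1\ge\gamma_1$. By (3), an update at $y^*$ changes the squared standardized distance of $y^*$ from $|z|^2$ to

$$\frac{(1-a)|z|^2}{1+a|z|^2}\le\min(|z|^2,1/t).$$

For component 1, this quantity is therefore at most $1/\gamma_1$ at all times $k\ge1$. Also, the first two moments of $\nu_{1,k}$ about $y^*$ equal $e^{-\Gamma_k}$ times their initial values.

Suppose that $(1+r^2)\sum_{i\le k}t_{m,i}$ is below a small fixed constant for every $m\ge2$. Then the means and covariances of these components stay near their initial values, and $\omega_{1,k}\ge\omega_{1,0}/2$. Hence, for $k\ge1$,

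$$\varphi_{m,k}(y^*)\le Ce^{-cr^2},\qquad g_k(y^*)\ge cr^{-d}e^{d\Gamma_k/2}.$$

Since $\sum_k\gamma_{k+1}e^{-\Gamma_k/2}\le2$, we get $\sum_{i\le k+1}t_{m,i}\le Ce^{-cr}+Cr^de^{-cr^2}$. For large $r$, the supposition therefore holds for all $k$ by induction.

Fix such an $r$ with $|y^*-y^\circ|\ge3$. From now on, constants may depend on $r$, and $n\to\infty$. Put $P=e^{-\Gamma_n}$, which decays faster than every power of $n$. At time $n$,

$$\omega_1\to1,\qquad |\mu_1-y^*|\le CP,\qquad \Sigma_1\asymp PI,\qquad \omega_m\asymp P\quad(m\ge2).$$

*Step 2: shrink the starved components.* Take $Y_{n+1}=y^\circ$. Put $\gamma=\gamma_{n+1}$ and $\eta=P/\gamma$. Then $g_n(y^\circ)\asymp P$, so $t_m\asymp1/\eta$ for $m\ge2$, while $t_1\le e^{-c/P}$. By (3), after this step,

$$\Sigma_m\asymp\eta I,\qquad |\mu_m-y^\circ|\le C\eta\qquad(m\ge2),\tag{16}$$

and the estimates for component 1 are unchanged.

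Let $N=\lceil\eta^{-1/4}\rceil$. All remaining observations will lie in the unit ball about $y^*$, and will have squared standardized distance $o(1/\eta)$ from component 1. For such an observation, (16) and $\omega_1\ge1/2$ give $\varphi_m/g\le e^{-c/\eta}$ for $m\ge2$. By induction, the following then hold up to time $N$:

- the estimates (16) and $\omega_1\ge1/2$ persist;
- component 1 receives at least half of the weight of each observation;
- $\omega_{m,k}\le2e^{\Gamma_{n+1}-\Gamma_k}$ for $m\ge2$.

*Step 3: reopen component 1.* Feed the $d$ points $y^*+\gamma e_i$, where $e_1,\dots,e_d$ is the standard basis. During these steps $\Sigma_1\succeq cPI$, so their squared standardized distances are at most $C\gamma^2/P=o(1/\eta)$. Afterwards, the measure of component 1 has mass at least $c/n$ at each of these points and at $y^*$. Its scatter is therefore at least $c(\gamma^2/n)I\succeq cn^{-3}I$.

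*Step 4: wait.* Fill the times up to $N$ with i.i.d. uniform points in the unit ball about $y^*$. By Lemma 1, we can choose a realization for which the errors in the first two weighted moments are $o(1)$ at all times.

As long as these points have total weight at most $1/2$, the scatter from Step 3 gives $\Sigma_1\succeq cn^{-3}I$. After that, their own scatter gives $\Sigma_1\succeq cI$. The squared standardized distances are thus at most $Cn^3=o(1/\eta)$, as required.

Finally, $\eta\le\sqrt P$ gives $\Gamma_{n+d+1}=O(\log N)=o(\Gamma_N)$. So $\omega_{m,N}<e^{-3\Gamma_N/4}$ for $m\ge2$. For the same reason, the first two moments of $\nu_N$ tend to those of the uniform law on the ball, which fixes $K_0$. Since $\eta\asymp N^{-4}$, (16) gives the remaining inequalities of $\mathcal E_N$. ∎
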